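\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title{One-Cold Poisson Channel without Leakage: Code Size to Within One Message at Small Error, Using $T^2$ Bands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the one-cold Poisson channel (OCPC) with $L$ bands and duration $T$, Li found the optimal error probability for $M$ messages when $L\ge M$. At a positive rate, this takes a number of bands exponential in $T$. We study the channel without leakage when $L<M$, assuming $M\le ce^{T}$ for a small absolute constant $c$. We give an explicit extension of Li's formula. It equals the optimal error probability if $L\ge M/2$, and is correct up to a relative error $O(T^2e^{-T}/L)$ if $L\ge T^2$. Hence, for $L\ge T^2$ and error probabilities below an absolute constant, the largest code size is determined to within one message. The threshold $M/2$ is sharp for $L\ge3$, and linear codes show that the order of the relative error cannot be improved in general.
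\end{abstract}

\section{Introduction}

How precisely can we count the messages that a noisy channel carries? The usual answer is an expansion of $\ln M^*$, where $M^*$ is the largest code size at a given error probability \cite{ppv}. For the continuous-time Poisson channel with duration $T$, Sakai, Tan and Kova\v{c}evi\'c \cite{stk} determined $\ln M^*$ up to $O(\ln T)$, which leaves a polynomial factor in $M^*$ open. Exact answers are rare. Lin, Moser and Chen \cite{lmc} found the optimal codes for the binary erasure channel with at most four messages. Mulgund \cite{mulgund} proved that the regular simplex is optimal among equal-energy codes for the Gaussian channel, given about as many dimensions as messages.

Li \cite{li} obtained an exact answer for the \emph{one-cold Poisson channel} (OCPC), which has $L$ bands, one of which is attenuated by a factor $\alpha$ at each time. By \cite[Theorem 7]{li}, if there are $M\le L$ messages, it is optimal to give each message a band of its own. For $\alpha=0$, the optimal error probability is then
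\begin{equation}
1-e^{T}M^{-1}\big(1-(1-e^{-T})^{M}\big).\label{eq:li}
\end{equation}
The condition $L\ge M$ is expensive, since rate $R$ calls for $e^{RT}$ bands. For $L<M$, \cite[Theorem 4]{li} gives an achievability bound, and the optimum was not determined.

In this paper, we extend (\ref{eq:li}) to $L<M$. We use the \emph{balanced code}, which spends equal time on every way of spreading the messages evenly over the bands. Its error probability $\bar\epsilon(L,T,M)$ is an explicit sum that reduces to (\ref{eq:li}) when $L\ge M$. For $\alpha=0$ and $M\le ce^T$, where $c>0$ is an absolute constant, we prove the following.
\begin{itemize}
\item If $L\ge M/2$, the optimal error probability is exactly $\bar\epsilon(L,T,M)$.
\item If $L\ge T^2$, the optimal error probability is $(1-O(T^2e^{-T}/L))\,\bar\epsilon(L,T,M)$, and lies between $\bar\epsilon(L,T,M-1)$ and $\bar\epsilon(L,T,M)$. Thus, for a small fixed error probability, we know $M^*$ to within one, although $M^*$ is of order $e^T$.
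\item If $3\le L<M/2$, the balanced code is not optimal. If $L\ge T^2$ is a prime power and $M=L^d$ with $d\ge2$, a linear code beats it by a relative amount of order $T^2e^{-T}/L$.
\end{itemize}
For large $T$, the range $M\le ce^T$ includes every rate below $1$, the capacity with unlimited bands. The constant $c$ is small, and we do not compute it. These results do not cover large error probabilities or $\alpha>0$.

The code itself is a classical construction. Binary versions were used by Shannon, Gallager and Berlekamp \cite{sgb} and, for the Poisson channel, by Wyner \cite{wyner}. They are called fair weak flip codes in \cite{lmc}, which also has erasure-channel counterparts of our error formula and of the Plotkin-type counting in Lemma \ref{lem:split}. Our contribution is the converse, together with its sharpness.

Finding the best code also amounts to making a coupon collector with group drawings as slow as possible. In that setting, Barak-Pelleg and Berend \cite{fano} observed that a finite geometry can be slower than fully symmetric drawing, an effect that reappears in Section \ref{sec:beat}. The opposite problem of fastest collection is studied in \cite{zs}.

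\subsection*{Notations}

We use $[n]:=\{1,\ldots,n\}$ and $y^+:=\max\{y,0\}$. The letter $C$ stands for an absolute constant that may change from line to line, and the constants in $O(\cdot)$ are absolute. None of them depends on $c$. Throughout, $2\le L<\infty$ unless stated otherwise.

\section{The Balanced Code}

A code for the $(L,\alpha)$-OCPC \cite{li} is a measurable map $x:[M]\times[0,T]\to[L]$. Given message $i$, the receiver sees $L$ independent Poisson processes. At time $t$, band $x(i,t)$ has intensity $\alpha$ and the other bands have intensity $1$. Let $\epsilon^*(L,\alpha,T,M)$ be the least average error probability for a uniform message, and let $M^*(L,\alpha,T,\epsilon)$ be the largest $M$ for which it is at most $\epsilon$. Except in Remark \ref{rem:rc}, we take $\alpha=0$.

\begin{defn}
Write $M=rL+z$ with $0\le z<L$. A map $\pi:[M]\to[L]$ is \emph{balanced} if $z$ of its classes $\pi^{-1}(a)$ have size $r+1$ and the others have size $r$. The \emph{balanced code} divides $[0,T]$ into equal slots, one for each balanced $\pi$, and sets $x(i,t)=\pi(i)$ in the slot of $\pi$.
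\end{defn}

\begin{defn}
A \emph{profile} is a family of weights $\mu(S)\ge0$, $S\subseteq[M]$, with $\sum_{S\ni i}\mu(S)=T$ for every $i$. Take independent $Y_S\sim\mathrm{Poi}(\mu(S))$, and define the \emph{list} $U:=\{i:\,Y_S=0\text{ for all }S\ni i\}$. Put
\[
G(\mu):=\EE[(|U|-1)^+],\qquad h(A):=\sum_{S\cap A\ne\emptyset}\mu(S),\qquad w(A):=\sum_{S\supseteq A}\mu(S).
\]
In the profile of a code $x$, $\mu(S)$ is the length of $\{t:\{i:x(i,t)=a\}=S\}$, summed over $a\in[L]$. Its total mass, including $S=\emptyset$, is $LT$.
\end{defn}

Let $u:=e^{-T}$ and $\lambda:=Mu=\EE|U|$. Note that $\PP(A\subseteq U)=e^{-h(A)}$.

\begin{prop}\label{prop:formula}
A code with profile $\mu$ has error probability $G(\mu)/\lambda$ under optimal decoding, and $G(\mu)=\sum_{|A|\ge2}(-1)^{|A|}e^{-h(A)}$. For the balanced code, the error probability is
\begin{equation}
\bar\epsilon(L,T,M):=\frac1M\sum_{k=2}^M(-1)^k\binom Mk e^{-T(b_k-1)},\qquad
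b_k:=L-\frac{z\binom{M-r-1}{k}+(L-z)\binom{M-r}{k}}{\binom Mk}.\label{eq:bal}
\end{equation}
\end{prop}
\begin{IEEEproof}
Take the output law with intensity $1$ in all bands as the reference. Let $Y_S$ count the detections at which the set of messages blocking that band is $S$. The output law of message $i$ has density $e^T\mathbf 1\{i\in U\}$, so the best success probability is $\PP(U\neq\emptyset)/\lambda=1-G(\mu)/\lambda$. Next use $(m-1)^+=\sum_{k\ge2}(-1)^k\binom mk$. Finally, $b_k$ is the mean number of classes of a random balanced map that meet a fixed $k$-set, so the balanced code has $h(A)=Tb_{|A|}$.
\end{IEEEproof}

If $M\le L$, then $b_k=k$ and (\ref{eq:bal}) is (\ref{eq:li}). If $L\le M\le2L$, then $b_k=k-(M-L)\binom k2/\binom M2$.

\begin{rem}\label{rem:rc}
For comparison, routine random coding gives, for all $0\le\alpha\le1$ and all $L,T,M$,
\[
\epsilon^*(\infty,\alpha,T,M)\le\epsilon^*(L,\alpha,T,M)\le e^{T/L}\epsilon^*(\infty,\alpha,T,M).
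\]
Share time among all maps $[M]\to[L]$, and decode to the message with the fewest detections, breaking ties by independent uniform labels. For the rival messages, count only the $\mathrm{Poi}((L-1)T)$ detections outside the attenuated band. Given their total, the rivals' counts are independent. By concavity of $y\mapsto1-(1-y)^{M-1}$, we may replace these counts by independent $\mathrm{Poi}(T-T/L)$ variables. Each lower tail of this law is at most $e^{T/L}$ times that of $\mathrm{Poi}(T)$, so concavity and \cite[Theorem 7]{li} give the bound. It leaves a relative gap of order $T/L$ when $L\ge T$. The gap in the next section is exponentially smaller.
\end{rem}

\section{Optimal Non-Asymptotic Coding with Limited Diversity}\label{sec:main}

\begin{thm}\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds whenever $2\le M\le ce^T$.
\begin{enumerate}
\item If $L\ge M/2$, then $\epsilon^*(L,0,T,M)=\bar\epsilon(L,T,M)$.
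\item If $L\ge T^2$, then
\[
\big(1-CT^2e^{-T}/L\big)\,\bar\epsilon(L,T,M)\le\epsilon^*(L,0,T,M)\le\bar\epsilon(L,T,M).
\]
\end{enumerate}
\end{thm}

The error in the second part is smaller than the effect of removing a single message.

\begin{cor}\label{cor:one}
Let $L\ge T^2$. If $2\le M\le ce^T$, then
\begin{equation}
\bar\epsilon(L,T,M-1)<\epsilon^*(L,0,T,M)\le\bar\epsilon(L,T,M).\label{eq:interlace}
\end{equation}
There is an absolute constant $\epsilon_0>0$ such that, for $0<\epsilon<\epsilon_0$,
\[
M^*(L,0,T,\epsilon)-\max\{M:\,\bar\epsilon(L,T,M)\le\epsilon\}\in\{0,1\}.
\]
\end{cor}

The idea is to compare the series for $G(\mu)$ with that of the balanced code. The pair terms are convex, so uneven overlaps between codewords are penalized, and we want this penalty to pay for all later terms. Direct term-by-term bounds fail, since a cluster of similar codewords makes the later terms enormous. We therefore expand only over sets with small overlaps, and charge the clusters to the errors that they cause.

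\subsection{Comparing the Overlaps}

The case $M\le L$ is \cite[Theorem 7]{li}. Let $s:=M/L>1$, so that $r=\lfloor s\rfloor$. We treat two cases together:
\begin{align*}
&\text{Case A } (L<M\le2L): && n:=M, && \sigma:=\lambda+T^2e^{-T/6}, && \xi:=0;\\
&\text{Case B } (M>2L,\ L\ge T^2): && n:=\lceil T\rceil+4, && \sigma:=\lambda, && \xi:=MT^2/L.
\end{align*}
We always take $c$ sufficiently small. In particular, $T\ge\ln(2/c)$ is large and $n\le M$.

Let $\bar\mu$ be the profile of the balanced code, and let $\bar G:=G(\bar\mu)$. Under $\bar\mu$, let $p_k$ and $\omega_k$ be the values of $e^{-h(A)}$ and $w(A)$ for $|A|=k$. Put $\omega:=\omega_2$ and $v:=p_2=u^2e^{\omega}$. We have $\omega\le T/L$, since a balanced map minimizes the number of pairs in a common class, and a uniformly random map puts a pair together with probability $1/L$. Define
\[
\theta:=1+T/L,\qquad m_k:=\frac{M^{k-2}}{(k-2)!},\qquad a_k:=u^k\exp\Big(\omega\binom k2+6k\Big).
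\]

\begin{lem}\label{lem:small}
We have $\sigma\theta\to0$ uniformly as $c\to0$, and
\begin{gather}
ue^{2\omega}(M+sT^2)=O(\sigma),\label{eq:small}\\
m_ka_k\le(C\sigma)^{k-2}v\qquad(3\le k\le n).\label{eq:sum}
\end{gather}
\end{lem}
\begin{IEEEproof}
Using $\binom k2=1+(k-2)(k+1)/2$ and $j!\ge(j/e)^j$, we get
\[
m_ka_k\le\big(C\lambda e^{\omega(k+1)/2}/k\big)^{k-2}v.
\]
In Case B, $\omega n=O(1)$, $sT^2\le M$ and $\theta\le2$, which gives all the claims.

In Case A, $\omega=(M-L)T/\binom M2$. This equals $T/3$ if $M=3$, and is at most $T/(M-1)$ otherwise. Hence $\omega\le T/3$ and $\omega(M+1)/2\le5T/6$. If $M\ge T$ then $\omega\le2$, and if $M<T$ then $\lambda e^{2\omega}\le Te^{-T/3}$. Together with $s\le2$, this proves (\ref{eq:small}). The function $k\mapsto\lambda e^{\omega(k+1)/2}/k$ is log-convex, is $O(\sigma)$ at $k=3$, and is at most $e^{-T/6}$ at $k=M$. This proves (\ref{eq:sum}). Finally, $\lambda T/L\le2Te^{-T}$ gives $\sigma\theta\to0$.
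\end{IEEEproof}

For a profile $\mu$ and nonempty $A$, put $\delta(A):=w(A)-\omega_{|A|}$ and $\Delta(A):=h(A)-Tb_{|A|}$. For pairs we write $w_{ij}$ and $\delta_{ij}$. By inclusion--exclusion and Bonferroni's inequality,
\begin{equation}
\Delta(A)=\sum_{B\subseteq A,\,|B|\ge2}(-1)^{|B|+1}\delta(B),\qquad
e^{-h(A)}\le u^{|A|}\exp\Big(\sum_{\{i,j\}\subseteq A}w_{ij}\Big).\label{eq:ie}
\end{equation}
In particular, $p_k\le a_k$. We measure the distance from the balanced code by
\[
X:=\sum_{i<j}\delta_{ij},\qquad\Gamma:=\sum_{i<j}\psi(\delta_{ij}),\qquad\text{where }\psi(y):=\min\{y^2,|y|\}.
\]
The next lemma shows that these two numbers control the overlaps of all orders, up to the term $\xi$. Its splitting step is a version of the argument in \cite[Theorem 7]{li}.

\begin{lem}\label{lem:split}
In the profile of a code, replace every set of size at least $8r$ by the pieces of a partition of it, with sizes in $[4r,8r)$, each piece receiving the mass of the set. This does not increase $G$. The resulting profile $\mu$ satisfies $X\ge0$ and $\sum_{j\ne i}w_{ij}\le8sT$ for every $i$. For $3\le k\le M$, it also satisfies
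\begin{gather}
\Big|\sum_{|A|=k}\Delta(A)\Big|\le3m_kX,\label{eq:first}\\
\sum_{|A|=k}\psi(\Delta(A))\le C^km_k\big(\theta(\Gamma+X)+\xi\big).\label{eq:second}
\end{gather}
\end{lem}
\begin{IEEEproof}
We have $G=\lambda-1+\PP(U=\emptyset)$. Split one set $S$, and condition on the list $U'$ left by all other counts. The conditional probability of $U=\emptyset$ can change only if $\emptyset\ne U'\subseteq S$. In that case it changes from $1-e^{-\mu(S)}$ to a positive integer power of this number. So $G$ does not increase. The bound on $\sum_jw_{ij}$ holds because all sizes are now below $8s$.

Let $\Lambda$ be the new total mass. The excess $\Lambda-LT\ge0$ is at most the mass of the pieces, which is at most $MT/(4r)\le LT/2$. Let $q(m):=(m-r)(m-r-1)/2$, which is nonnegative on the integers, and let $Q:=\sum_S\mu(S)q(|S|)$. Each piece has $q(|S|)\ge q(4r)\ge2q(0)$, so $Q\ge2q(0)(\Lambda-LT)$.

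Consider a sequence $\varphi$ on $\{0,\ldots,\min\{M,8r\}\}$ with $\varphi(0)=0$, and let $\ell$ be the affine function that agrees with it at $r$ and $r+1$. Both profiles have first moment $MT$, and $\bar\mu$ is supported on the sizes $r,r+1$. Therefore
\[
\sum_S(\mu-\bar\mu)(S)\varphi(|S|)=\sum_S\mu(S)(\varphi-\ell)(|S|)+\ell(0)(\Lambda-LT).
\]
For $\varphi(m)=\binom m2$ we have $\varphi-\ell=q$, and hence
\begin{equation}
X=Q-q(0)(\Lambda-LT)\ge Q/2\ge q(0)(\Lambda-LT)\ge0.\label{eq:plotkin}
\end{equation}
If the second differences of $\varphi$ are at most $d$ in absolute value, then $dq\pm(\varphi-\ell)$ are convex sequences vanishing at $r,r+1$. So $|\varphi-\ell|\le dq$, and
\begin{equation}
\Big|\sum_S(\mu-\bar\mu)(S)\varphi(|S|)\Big|\le3dX.\label{eq:interp}
\end{equation}
Taking $\varphi(m)=\binom Mk-\binom{M-m}k$ and $d=m_k$ gives (\ref{eq:first}).

For (\ref{eq:second}), let $X_l:=\sum_{|B|=l}\delta(B)$ and $D_l:=\sum_{|B|=l}\delta(B)^2$. Since $|\delta_{ij}|\le T$, we have $D_2\le T\Gamma$. By (\ref{eq:interp}), $|X_l|\le3X(8s)^{l-2}/(l-2)!$. We claim that
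\begin{equation}
D_l\le C^l\frac{s^{l-2}}{(l-2)!}\big(T(\Gamma+X)+L\xi\big)\qquad(l\ge3).\label{eq:Dl}
\end{equation}
In Case A, $\omega_l=0$, so $D_l\le TX_l$ and the claim follows.

In Case B, let $I:=|S\cap S'|$, and let $\langle\cdot\rangle$ denote summation against $\mu(S)\mu(S')$. Then $\langle1\rangle=\Lambda^2$, $\langle I\rangle=MT^2$ and $\langle\binom Il\rangle=\sum_{|B|=l}w(B)^2$. With $a:=s^2/M=M/L^2$,
\begin{align*}
\langle(I-a)^2\rangle&=MT^2+M(M-1)\omega^2+4\omega X+2D_2-M^2T^2/L^2+a^2(\Lambda^2-L^2T^2)\\
&\le MT^2+CT(\Gamma+X),
\end{align*}
where we used $\omega\le T/L$, (\ref{eq:plotkin}) and $q(0)\ge s^2/4$. Since $I,a\in[0,8s]$, Taylor's theorem gives
\[
I^l\le a^l+la^{l-1}(I-a)+l^2(8s)^{l-2}(I-a)^2.
\]
Summing this and using $a\Lambda^2\ge MT^2$, we obtain
\[
l!\sum_{|B|=l}w(B)^2\le MT^2a^{l-1}+l^2(8s)^{l-2}\langle(I-a)^2\rangle.
\]
On the other hand, $l!\binom Ml\omega_l=l!\sum_S\bar\mu(S)\binom{|S|}l\ge MT((s-l)^+)^{l-1}$. Squaring and dividing by $l!\binom Ml\le M^l$ gives
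\[
l!\binom Ml\omega_l^2\ge MT^2a^{l-1}(1-2l^2/s)\ge MT^2a^{l-1}-2l^2MT^2s^{l-2}.
\]
The leading terms cancel in $D_l=\sum_{|B|=l}w(B)^2-\binom Ml\omega_l^2-2\omega_lX_l$. As $\omega_l\le T$, this proves (\ref{eq:Dl}).

Finally, $\psi(y_1+\cdots+y_N)\le N^2\sum_i\psi(y_i)$. By (\ref{eq:ie}),
\[
\sum_{|A|=k}\psi(\Delta(A))\le4^k\Big(m_k\Gamma+\sum_{l=3}^k\frac{M^{k-l}}{(k-l)!}D_l\Big).
\]
Now (\ref{eq:second}) follows from (\ref{eq:Dl}) and $s^{l-2}\le M^{l-2}/L$.
\end{IEEEproof}

\subsection{An Expansion that Avoids Clusters}

Fix a profile $\mu$ given by Lemma \ref{lem:split}. Write $\PP_A$ for the law conditioned on $A\subseteq U$, and $\PP_j:=\PP_{\{j\}}$. This conditioning sets $Y_S=0$ for the sets meeting $A$ and leaves the other counts unchanged. Suppose that $j\in A$, $J\cap A=\emptyset$, and $\sum_{i\in A\setminus\{j\}}w_{il}\le y$ for all $l\in J$. Then
\begin{equation}
\PP_A(U\cap J\ne\emptyset)\le e^y\,\PP_j(U\cap J\ne\emptyset).\label{eq:restore}
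\end{equation}
Indeed, we pass from $\PP_A$ to $\PP_j$ by restoring the counts of the sets that meet $A$ and miss $j$. The smallest element of $U\cap J$ stays in the list with probability at least $e^{-y}$.

First we set aside the messages that are too often confused. Let
\[
\kappa:=e^{-6-\omega}/2,\quad Z:=\{j:\PP_j(|U|\ge2)>\kappa\},\quad V:=[M]\setminus Z,\quad\zeta:=\kappa u|Z|.
\]
Since $(|U|-1)^+\ge(|U\cap V|-1)^++\frac12|U\cap Z|\mathbf 1\{|U|\ge2\}$, and by (\ref{eq:small}),
\begin{equation}
G(\mu)\ge\EE[(|U\cap V|-1)^+]+\zeta/2,\qquad v(M+16sT)|Z|=O(\sigma\zeta).\label{eq:Z}
\end{equation}

Next, let $\cP(\emptyset):=V$. For nonempty $A\subseteq V$ with $j=\min A$, let
\[
\cP(A):=\Big\{l\in V:\,l<j,\ \sum_{i\in A}\delta_{il}^+\le6\Big\},\qquad
\cR(A):=\big(\cP(A\setminus\{j\})\cap[j-1]\big)\setminus\cP(A).
\]
We think of $\cP(A)$ as the pool of messages that may still be added to $A$, and of $\cR(A)$ as those just removed from the pool. Call $A$ \emph{light} if it can be built from $\emptyset$ by repeatedly adding an element of the current pool. By (\ref{eq:ie}), a light $k$-set has $e^{-h(A)}\le a_k$.

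Let $N_k$ be the number of $k$-subsets of $[M]$ that are not light. Such a set meets $Z$ or contains a pair with $\delta_{ij}>6/k$, so
\begin{equation}
N_k\le m_k(M|Z|+k^2\Gamma).\label{eq:Nk}
\end{equation}

Define the following sums over all light $k$-sets $A$:
\begin{gather*}
f_k:=\sum_Ae^{-h(A)},\qquad g_k:=\sum_A\PP\big(A\subseteq U,\ U\cap\cP(A)\ne\emptyset\big),\\
\rho_k:=\sum_A\PP\big(A\subseteq U,\ U\cap\cP(A)=\emptyset,\ U\cap\cR(A)\neq\emptyset\big).
\end{gather*}
Counting the elements of $U\cap V$ other than the smallest gives $\EE[(|U\cap V|-1)^+]=g_1+\rho_1$. Splitting according to the smallest element of $U\cap\cP(A)$ gives $g_k=f_{k+1}-g_{k+1}-\rho_{k+1}$. Iterating,
\begin{equation}
\EE[(|U\cap V|-1)^+]\ge\rho_1+\sum_{k=2}^n(-1)^kf_k-\sum_{k=2}^{n-1}\rho_k-(g_n+\rho_n).\label{eq:expand}
\end{equation}

The term $\rho_1$ records errors caused by heavily overlapping pairs. To compare it with the other terms, define for $i\in V$
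\[
H_i:=\cR(\{i\})=\{j\in V:\,j<i,\ \delta_{ij}>6\},\qquad\beta_i:=\PP_i(U\cap H_i\ne\emptyset),
\]
and let $\beta:=u\sum_{i\in V}\beta_i$ and $W:=\sum_{i\in V}\sum_{j\in H_i}\delta_{ij}$.

\begin{lem}\label{lem:heavy}
We have $\rho_1\ge\beta/2$ and $\beta\ge10vW$. For $3\le k\le n$, we have $\rho_{k-1}\le a_k(N_k+m_k\beta/v)$.
\end{lem}
\begin{IEEEproof}
Harris' inequality \cite{harris} states that two increasing events of independent random variables are nonnegatively correlated. Fix $i\in V$ and $j\in H_i$. Under $\PP_{\{i,j\}}$, the events $U\cap H_i\cap[j-1]=\emptyset$ and $U\cap\cP(\{i\})=\emptyset$ are increasing in the counts. By (\ref{eq:restore}) and $j\notin Z$, the second has probability at least $1-e^{6+\omega}\kappa=1/2$. Hence
\[
\PP_i\big(j=\min(U\cap H_i),\ U\cap\cP(\{i\})=\emptyset\big)\ge\tfrac12\PP_i\big(j=\min(U\cap H_i)\big).
\]
Multiplying by $u$ and summing over $i,j$ gives $\rho_1\ge\beta/2$.

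For the second claim, fix $i\in V$. Realize the counts by a Poisson process of points $(S,t)$, where the marks $t$ are uniform on $[0,1]$. For $j\in H_i$, define $t_j$ by
\[
e^{t_jw_{ij}}=40e^{\omega}\delta_{ij}.
\]
We have $t_j\in(0,1]$, because $40y\le e^y$ for $y\ge6$. Let $\tilde U$ consist of those $j\in H_i$ for which every point $(S,t)$ with $j\in S$ satisfies $i\in S$ and $t\le t_j$. Then $\PP(j\in\tilde U)=\tau_j:=40ue^\omega\delta_{ij}$. Deleting all points with $i\in S$ puts $\tilde U$ into the list, so
\begin{equation}
\beta_i\ge\PP(\tilde U\ne\emptyset)=\sum_{j\in H_i}\tau_j\,\PP\big(\tilde U\cap[j-1]=\emptyset\,\big|\,j\in\tilde U\big).\label{eq:betai}
\end{equation}
If $l<j$ and $l\in H_i\setminus H_j$, then $\PP(l\in\tilde U|j\in\tilde U)\le\tau_le^{w_{jl}}\le\tau_le^{6+\omega}$. The sum over these $l$ is $O(ue^{2\omega}sT)$, which is at most $1/2$ by (\ref{eq:small}).

The other candidates form the set $J:=H_i\cap H_j$. Conditioning on $j\in U$ deletes more points than conditioning on $j\in\tilde U$, so
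\[
\PP(\tilde U\cap J\ne\emptyset\,|\,j\in\tilde U)\le\PP_j(\tilde U\cap J\ne\emptyset).
\]
Order $J$ by decreasing $t_l$. The event that $l$ is the first element of $\tilde U\cap J$ in this order does not depend on the points with $i\in S$ and $t\le t_l$. With probability at least $e^{-t_lw_{il}}\ge1/(40e^\omega T)$, none of these points has $l\in S$, and then $l\in U$. Therefore $\PP_j(\tilde U\cap J\neq\emptyset)\le40e^\omega T\beta_j$.

Now (\ref{eq:betai}) gives $\beta_i\ge\sum_{j\in H_i}\tau_j(1/2-40e^\omega T\beta_j)$. Multiply by $u$, sum over $i$, and use $\sum_{i\ne j}\delta_{ij}^+\le8sT$ to get
\[
\beta\ge20vW-O(ue^{2\omega}sT^2)\beta.
\]
By (\ref{eq:small}), this implies $\beta\ge10vW$.

For the last claim, take a light $(k-1)$-set $A$ with minimum $j$. If $l\in\cR(A)\setminus H_j$, then $A\cup\{l\}$ is not light, and the sum of $\delta$ over its pairs is at most $6(k-2)+12=6k$. Thus $\PP(A\cup\{l\}\subseteq U)\le a_k$. Different choices of $(A,l)$ give different sets, so they contribute at most $a_kN_k$. The remaining part of $\cR(A)$ lies in $\cP(A\setminus\{j\})$, so (\ref{eq:restore}) gives
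\[
\PP\big(A\subseteq U,\ U\cap\cR(A)\cap H_j\ne\emptyset\big)\le a_{k-1}e^{6+(k-2)\omega}\beta_j=a_ku\beta_j/v.
\]
There are at most $m_k$ sets $A$ for each $j$, which completes the proof.
\end{IEEEproof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:one}}

We need two elementary inequalities. For all real $y$,
\begin{equation}
\tfrac13\psi(y)\le e^y-1-y\le2\max\{1,e^y\}\,\psi(y).\label{eq:taylor}
\end{equation}
They follow from Taylor's theorem for $|y|\le1$. For $|y|>1$, use convexity for the first and the mean value theorem for the second.

Also, if $L\ge T^2$, the balanced code satisfies
\begin{equation}
\frac12\binom M2v\le\PP(|U|\ge2)\le\bar G\le\binom M2v.\label{eq:Gbar}
\end{equation}
This follows from $\binom m2-2\binom m3\le\mathbf 1\{m\ge2\}\le(m-1)^+\le\binom m2$, together with $p_3\le uve^{2\omega}$ and $\omega\le1$. It holds for $M\le L$ as well.

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
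The upper bounds are Proposition \ref{prop:formula}. For the converse, we compare (\ref{eq:expand}) with $\bar G=\sum_{k=2}^M(-1)^k\binom Mkp_k$.

\emph{Truncation.} In Case A, $n=M$ and $g_n=\rho_n=0$, so nothing is lost. In Case B, $g_n+\rho_n\le f_n\le\binom Mna_n$. By Bonferroni's inequalities, cutting the series for $\bar G$ after $k=n$ also changes it by at most $\binom Mna_n$. Since $n-2\ge T+2$ and we may assume $C\lambda\le e^{-2}$, (\ref{eq:sum}) gives
\begin{equation}
\binom Mna_n\le M^2m_na_n\le e^{2T}(C\lambda)^{n-2}v=O(\lambda^2v).\label{eq:tail}
\end{equation}
As $\xi\ge1$ in Case B, the loss is $O(\sigma v\xi)$ in both cases.

\emph{Pairs.} By (\ref{eq:taylor}), a light pair contributes $ve^{\delta_{ij}}\ge v(1+\delta_{ij}+\psi(\delta_{ij})/3)$ to $f_2$. For the other pairs, the expression in parentheses is at most $2\delta_{ij}$ if $j\in H_i$, and at most $1+2w_{ij}$ if the pair meets $Z$. Hence, by (\ref{eq:Z}) and Lemma \ref{lem:heavy},
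\begin{align*}
f_2-\binom M2v&\ge v(X+\Gamma/3)-2vW-v(M+16sT)|Z|\\
&\ge v(X+\Gamma/3)-\beta/5-O(\sigma\zeta).
\end{align*}

\emph{Larger sets.} Let $3\le k\le n$, and compare each term with $p_k(1-\Delta(A))$. If $A$ is light, (\ref{eq:taylor}) gives $|e^{-h(A)}-p_k(1-\Delta(A))|\le2a_k\psi(\Delta(A))$. If $A$ is not light, we use $p_k|1-\Delta(A)|\le a_k(2+\psi(\Delta(A)))$. By (\ref{eq:first}), (\ref{eq:second}), (\ref{eq:Nk}) and Lemma \ref{lem:heavy},
\[
\Big|f_k-\binom Mkp_k\Big|+\rho_{k-1}\le C^km_ka_k\big(\theta(\Gamma+X)+\xi+M|Z|+\beta/v\big).
\]
By (\ref{eq:sum}), $\sum_{k=3}^nC^km_ka_k=O(\sigma v)$.

Substituting these three estimates into (\ref{eq:Z}) and (\ref{eq:expand}), we obtain
\[
G(\mu)-\bar G\ge\Big(\frac3{10}-O(\sigma\theta)\Big)\big(\zeta+\beta+vX+v\Gamma\big)-O(\sigma v\xi).
\]
The first term is nonnegative for small $c$, by Lemma \ref{lem:small}. In Case A, $\xi=0$, so $G(\mu)\ge\bar G$. In Case B, (\ref{eq:Gbar}) gives $\sigma v\xi=M^2v\cdot uT^2/L=O(\bar G\,T^2e^{-T}/L)$. Splitting did not increase $G$, so dividing by $\lambda$ proves both parts.
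\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:one}]
We suppress the arguments other than $M$. The case $M=2$ of (\ref{eq:interlace}) is immediate, so let $M\ge3$. The relative error in Theorem \ref{thm:main} is at most $C\lambda/M\le\eta:=1/(8M)$, both for $M$ and for $M-1$ messages.

Delete message $M$ from the balanced code. By symmetry, $G$ decreases by $\PP(M\in U,|U|\ge2)=(\bar G+\PP(|U|\ge2))/M$. By (\ref{eq:Gbar}), the new error probability is
\[
\bar\epsilon(M)-\frac{\PP(|U|\ge2)}{\lambda(M-1)}\le\Big(1-\frac1{2M}\Big)\bar\epsilon(M)<(1-\eta)^2\bar\epsilon(M).
\]
Therefore
\[
(1-\eta)\bar\epsilon(M-1)\le\epsilon^*(M-1)<(1-\eta)^2\bar\epsilon(M)\le(1-\eta)\epsilon^*(M),
\]
which proves (\ref{eq:interlace}).

If $M\ge2$ and $M>ce^T$, then $(M-1)u\ge c/2$. Extra bands cannot hurt, so (\ref{eq:li}) gives
\[
\epsilon^*(M)\ge1-\int_0^1(1-uy)^{M-1}\mathrm dy\ge1-\int_0^1e^{-cy/2}\mathrm dy=:\epsilon_0.
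\]
For $\epsilon<\epsilon_0$, either $M^*=1$, or $2\le M^*\le ce^T$ and (\ref{eq:interlace}) gives $\bar\epsilon(M^*-1)<\epsilon$. Conversely, $\bar\epsilon(M)\le\epsilon$ implies $M\le M^*$.
\end{IEEEproof}

\begin{rem}
The first part of Theorem \ref{thm:main} needs some lower bound on $T$. Take $M=4$, $L=3$ and $T\to0$. For the balanced code, $\PP(U=\emptyset)$ is of order $T^2$. A code that keeps one balanced map throughout has $\PP(U=\emptyset)=(1-e^{-T})^3$, and is therefore better.
\end{rem}

\section{Codes that Beat the Balanced Code}\label{sec:beat}

Triples enter the series for $G$ with a negative sign. A code can therefore gain by making its triple overlaps uneven while keeping its pair overlaps equal. This limits both parts of Theorem \ref{thm:main}.

\begin{thm}\label{thm:sharp}
\begin{enumerate}
\item If $L\ge3$ and $M>2L$, then $\epsilon^*(L,0,T,M)<\bar\epsilon(L,T,M)$ for every $T>0$.
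\item There are absolute constants $c,c'>0$ such that, if $L\ge T^2$ is a prime power and $M=L^d\le ce^T$ with $d\ge2$, then
\[
\epsilon^*(L,0,T,M)\le\big(1-c'T^2e^{-T}/L\big)\,\bar\epsilon(L,T,M).
\]
\end{enumerate}
\end{thm}
\begin{IEEEproof}
For the first part, let
\[
\chi(S):=\prod_{i=1}^3\big(\mathbf 1\{2i-1\in S\}-\mathbf 1\{2i\in S\}\big),\qquad\Phi(\pi):=\sum_{a\in[L]}\chi(\pi^{-1}(a)).
\]
Each of the three swaps $2i-1\leftrightarrow2i$ changes the sign of $\Phi$. So, for small $|\eta|$, multiplying the slot length of each $\pi$ by $1+\eta\Phi(\pi)$ gives a code of duration $T$. Its profile is $\bar\mu+\eta\nu$, where $\nu(S)=\bar\mu(S)\EE[\Phi(\pi)\,|\,S\text{ is a class of }\pi]$.

If $\chi(S)=0$, one of the swaps fixes $S$, and $\nu(S)=0$. If $\chi(S)\ne0$, another class contributes to $\Phi$ only if it contains all three elements of $[6]\setminus S$, and then it contributes $-\chi(S)$. Since $L\ge3$, this has conditional probability less than $1$. Thus $\nu(S)=\chi(S)\gamma(|S|)$, where $\gamma\ge0$ and $\gamma(\lceil s\rceil)>0$. Here $3\le\lceil s\rceil\le M-3$.

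Under $\bar\mu$, put $\varphi(m):=\PP(U\subseteq[m])=\sum_k\PP(U=[k])\binom mk$. Its third forward difference $\varphi^{(3)}$ is at least $\PP(U=[3])$. This is positive, since all $r$-sets have positive mass and $r\le M-3$. As $\nu$ has zero total mass and zero marginals,
\begin{align*}
\frac{\mathrm d^2}{\mathrm d\eta^2}G(\bar\mu+\eta\nu)\Big|_{\eta=0}
&=\sum_{A\subseteq[M]}(-1)^{|A|}\PP(A\subseteq U)\Big(\sum_{S\cap A=\emptyset}\nu(S)\Big)^2\\
&=\sum_{S,S'}\nu(S)\nu(S')\varphi(|S\cup S'|)\\
&=-8\sum_{R,R'\subseteq[M]\setminus[6]}\gamma(|R|+3)\gamma(|R'|+3)\,\varphi^{(3)}(|R\cup R'|+3)<0.
\end{align*}
For the last equality, sum over the choices that $S$ and $S'$ make from the three pairs. Each disagreement changes the sign and adds one element to the union. Hence $\eta=0$ is not a minimum.

For the second part, identify the messages with $\mathbb F_L^d$, and share time equally among the nonzero linear maps $\mathbb F_L^d\to\mathbb F_L$. We are in Case B. All classes have size $s$, so Lemma \ref{lem:split} splits nothing. By symmetry, $\delta_{ij}=0$ for all pairs. Thus $X=\Gamma=0$, and $e^{-h(A)}\le a_{|A|}$ for every $A$. Truncating both series by Bonferroni's inequalities, and using (\ref{eq:first}) and (\ref{eq:tail}),
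\[
G(\mu)-\bar G=\sum_{k=3}^n(-1)^kp_k\sum_{|A|=k}\big(e^{-\Delta(A)}-1+\Delta(A)\big)+O(\lambda^2v).
\]
By (\ref{eq:taylor}), (\ref{eq:second}) and (\ref{eq:sum}), the terms with $k\ge4$ total $O(\lambda^2v\xi)$.

There are $M(M-1)(L-2)/6$ collinear triples $A$. Each has $w(A)=\omega$, and so $\Delta(A)=\omega-\omega_3$. Here
\[
\omega=T\frac{s-1}{M-1}\in\Big[\frac T{2L},1\Big],\qquad\omega_3=\omega\frac{s-2}{M-2}\le\frac\omega2.
\]
Also $p_3\ge uv$. By (\ref{eq:taylor}), the term $k=3$ is at most $-c''uvM^2T^2/L=-c''\lambda v\xi$, for an absolute constant $c''>0$. For small $c$ it dominates the other terms, and (\ref{eq:Gbar}) gives the result.
\end{IEEEproof}

It remains open whether Corollary \ref{cor:one} holds for every $\epsilon<1$, and whether it has an analogue for $\alpha>0$.

\end{document}
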